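\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}

\title{The two-level shifted Laplacian on convex polyhedra:\\
A short proof of wavenumber-independent convergence\\
for sufficiently fine coarse meshes}
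\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garc\'{\i}a Ramos and Nabben [arXiv:2006.08750] analyzed a two-level shifted
Laplace preconditioner for the Helmholtz impedance problem on a convex
polyhedron, discretized with linear finite elements on nested shape-regular
meshes. For wavenumbers $k\ge k_0>0$, shifts $0<\eps\lesssim k^2$ and exact
inner solves, they proved that the number of weighted GMRES iterations is
bounded independently of $k$ once $Hk^2$ is small enough, $H$ being the coarse
mesh size. We give a short proof of this theorem. The coarse solution and the
output of the preconditioner are Galerkin approximations of one and the same
function with respect to the coercive shifted form. C\'ea's lemma and the
classical $H^2$ bound for the continuous problem then show that the
preconditioned matrix is close to the identity. No duality argument and no
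field-of-values theory is needed. In the same setting, one additional lemma
shows that it suffices for $Hk^{3/2}$ to be small, as the experiments of
Garc\'{\i}a Ramos and Nabben had suggested.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb{R}^d$, $d\le 3$, be a bounded convex polyhedron with
boundary $\Gamma$. The subject of this paper is the iterative solution of the
impedance problem
\begin{equation}\label{eq:helm}
\left\{
\begin{array}{rl}
-\Delta u-k^2u=f_1 & \text{in }\Omega,\\
\partial_n u-iku=f_2 & \text{on }\Gamma,
\end{array}
\right.
\end{equation}
for large wavenumbers $k$. Linear finite elements turn \eqref{eq:helm} into an
indefinite, non-Hermitian system $\A\bu=\f$.

A standard preconditioner for this system is the shifted Laplacian $\A_\eps$,
obtained by replacing $k^2$ with $k^2+i\eps$ in the differential equation
\cite{EOV}. Gander, Graham and Spence \cite{GGS} showed that it gives
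$k$-independent GMRES convergence if $\eps/k$ is small. Standard multigrid, on
the other hand, needs $\eps\sim k^2$ in order to invert $\A_\eps$ \cite{CG}.
One remedy, which goes back to \cite{EN,SLV}, is to add a coarse grid
correction. With a prolongation matrix $\Pm$ and the coarse matrix
$\A_H=\Pm^*\A\Pm$, the preconditioner becomes
\begin{equation}\label{eq:B}
\B_\eps=\A_\eps^{-1}(\I-\A\Pm\A_H^{-1}\Pm^*)+\Pm\A_H^{-1}\Pm^*.
\end{equation}
Garc\'{\i}a Ramos and Nabben \cite[Theorem 3.1]{GN} proved that GMRES for
$\A\B_\eps\g=\f$, weighted by the inverse mass matrix, converges at a
$k$-independent rate for all shifts $0<\eps\lesssim k^2$, provided that $Hk^2$
is small. Here $H$ is the coarse mesh size, and both inverses in \eqref{eq:B}
are exact.

Their proof follows the framework of Hannukainen \cite{Han}. It expresses the
field of values of $\A\B_\eps$ through three auxiliary solution operators, one
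of which is the coarse Galerkin projection $N$ for the adjoint of the
indefinite Helmholtz form. The main work concerns this projection. A duality
argument of Schatz \cite{Sch} bounds $I-N$ in $L^2$. This makes the Helmholtz
form coercive on the range of $I-N$, and Scott--Zhang interpolation then gives
the stability of $N$ in the energy norm. These facts are combined with the
coercivity of the shifted form and inserted into Elman's GMRES bound.

Later analyses of two-level Schwarz methods also rely on Schatz-type estimates
for the indefinite coarse problem, either to bound the field of values
\cite{GrS} or to show that the preconditioned matrix is close to the identity
\cite{GaS}. Galkowski, Spence and Tournier \cite{GST} recently went beyond this
regime. For a hybrid Schwarz method and smooth problems with an absorbing layer,
they obtain $O(\log k)$ iterations under a coarse mesh condition which, for
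linear elements and nontrapping problems, says that $H^2k^3$ is small. These
papers do not treat \eqref{eq:B}, and we know of no proof of the theorem of
\cite{GN} other than the original one.

Our main contribution is a proof of that theorem (Theorem~\ref{thm:main}
below) which needs no error analysis of an indefinite Galerkin problem. We show
that the coarse solution and the output of $\B_\eps$ are the Galerkin
projections, with respect to the \emph{shifted} form, of a single function $u$,
and that the residual is their difference multiplied by $i\eps$. The shifted
form is coercive, so C\'ea's lemma controls both projections. The adjoint
projection, the dual problem, the coercivity on a subspace, the
quasi-interpolation and the field of values all drop out. Apart from textbook
facts we use only the $H^2$ bound for the continuous problem \eqref{eq:helm},
which \cite{GN} also takes from the literature.

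The ingredients have classical precedents. Solving an indefinite problem on a
coarse space and then a coercive one on a fine space, with the lower-order term
evaluated at the coarse solution, is the two-grid method of Xu
\cite{Xu92,Xu96}. Our function $u$ is the analogue of Sloan's iterated
Galerkin solution \cite{Slo}, and the perturbation argument resembles the
analysis of two-grid iterations for integral equations of the second kind by
Brakhage and Atkinson \cite{Bra,Atk}. The coercivity of the shifted form and its
use in C\'ea's lemma appear in \cite{GGS}. What we add is the observation that
\eqref{eq:B} has this structure, together with the resulting bounds, which are
explicit in $k$ and $\eps$.

Section~\ref{sec:prelim} fixes the setting and collects the standard facts.
Section~\ref{sec:main} contains the proof. In Section~\ref{sec:pollution},
which the main theorem does not depend on, we weaken the mesh condition to the
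smallness of $(k^2+\eps)kH^2$. For $\eps\lesssim k^2$ and exact solves this
establishes the scaling $H\sim k^{-3/2}$, with a sufficiently small constant,
that was observed numerically in \cite{GN}.

\section{Preliminaries: The Helmholtz problem and its discretization}
\label{sec:prelim}

We fix $k_0,\beta>0$ and assume, as in \cite{GN}, that
\begin{equation}\label{eq:standing}
k\ge k_0,\qquad 0<\eps\le\beta k^2 .
\end{equation}
The notation $x\lesssim y$ means $x\le cy$, where $c$ depends only on $\Omega$,
$k_0$, $\beta$ and the shape regularity of the coarse mesh. We write
$(u,v)=\int_\Omega u\overline v$ and $(u,v)_\Gamma=\int_\Gamma u\overline v$,
with norms $\|\cdot\|$ and $\|\cdot\|_\Gamma$. The $H^2(\Omega)$ seminorm is
$|\cdot|_2$, and $\|v\|_{1,k}^2=\|\nabla v\|^2+k^2\|v\|^2$. The Helmholtz form
on $H^1(\Omega)$ is
\[
a(u,v)=(\nabla u,\nabla v)-k^2(u,v)-ik(u,v)_\Gamma ,
\]
and $u\in H^1(\Omega)$ is a weak solution of \eqref{eq:helm} if
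$a(u,v)=(f_1,v)+(f_2,v)_\Gamma$ for all $v\in H^1(\Omega)$. We need the
following classical result.

\begin{theorem}\label{thm:reg}
For $k\ge k_0$, $f_1\in L^2(\Omega)$ and $f_2\in H^{1/2}(\Gamma)$, problem
\eqref{eq:helm} on the convex polyhedron $\Omega$ has a unique weak solution
$u$. It lies in $H^2(\Omega)$ and, with a constant depending only on $\Omega$
and $k_0$,
\[
|u|_2\lesssim k\,(\|f_1\|+\|f_2\|_\Gamma)+\|f_2\|_{H^{1/2}(\Gamma)} .
\]
\end{theorem}

\begin{proof}
The estimate is due to Melenk \cite[Proposition 8.1.4]{Mel} in two dimensions,
and to Cummings and Feng \cite{CF} and Hetmaniuk \cite{Het} in three. For the
underlying $H^2$ regularity on convex polygons and polyhedra see
\cite{Gri,Dau}. If $d=1$, the claim follows from $u''=-f_1-k^2u$ and the formula
\[
u(x)=\frac{i}{2k}\Big(\int_\Omega e^{ik|x-y|}f_1(y)\,dy
+\sum_{y\in\Gamma}e^{ik|x-y|}f_2(y)\Big).\qedhere
\]
\end{proof}

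We denote by $Sf$ the solution with $f_1=f$ and $f_2=0$. The main theorem uses
only this case:
\begin{equation}\label{eq:S}
a(Sf,v)=(f,v)\quad\text{for all }v\in H^1(\Omega),
\qquad |Sf|_2\lesssim k\|f\| .
\end{equation}

\subsection{Finite element spaces and matrices}

Let $T_H$ be a conforming, shape-regular simplicial mesh of $\Omega$ of size
$H$, and let $T_h$ be a conforming refinement of it. Let $\V_H\subset\V_h$ be
the corresponding spaces of continuous piecewise linear functions, of
dimensions $N_H$ and $N_h$. The nodal interpolant $\Pi:H^2(\Omega)\to\V_H$
satisfies $\|w-\Pi w\|+H\|\nabla(w-\Pi w)\|\lesssim H^2|w|_2$
\cite[Section 4.4]{BS}. Hence
\begin{equation}\label{eq:interp}
\|w-\Pi w\|_{1,k}\lesssim H|w|_2\qquad\text{if }Hk\le1 .
\end{equation}

For the nodal basis $(\phi_j)$ of $\V_h$, put $\M_{ij}=(\phi_j,\phi_i)$ and
$\A_{ij}=a(\phi_j,\phi_i)$. The matrix $\Pm\in\C^{N_h\times N_H}$ represents
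the inclusion $\V_H\subset\V_h$ in the nodal bases, so $\A_H=\Pm^*\A\Pm$ is the
matrix of $a$ on $\V_H$. We use the norm
$\|\g\|_{\M^{-1}}=(\g^*\M^{-1}\g)^{1/2}$ and the matrix norm it induces. If
$v\in\V_h$ has coefficient vector $\bv$, then
\begin{equation}\label{eq:mass}
\|\M\bv\|_{\M^{-1}}=(\bv^*\M\bv)^{1/2}=\|v\| .
\end{equation}

\subsection{The shifted form and GMRES}

The shifted form and its matrix are
\[
a_\eps(u,v)=a(u,v)-i\eps(u,v),\qquad \A_\eps=\A-i\eps\M .
\]
This form is continuous and coercive:
\begin{equation}\label{eq:coer}
|a_\eps(u,v)|\lesssim\|u\|_{1,k}\|v\|_{1,k},\qquad
\eps\|v\|_{1,k}^2\le(\eps+2k^2)\,|a_\eps(v,v)| .
\end{equation}
Indeed, the trace inequality
$\|v\|_\Gamma^2\lesssim\|v\|\,\|v\|_{H^1(\Omega)}$ \cite[Section 1.6]{BS} gives
$k\|v\|_\Gamma^2\lesssim\|v\|_{1,k}^2$, and the first bound follows by
Cauchy--Schwarz. The second follows from
$\|v\|_{1,k}^2=\operatorname{Re}a_\eps(v,v)+2k^2\|v\|^2$ and
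$\eps\|v\|^2\le-\operatorname{Im}a_\eps(v,v)$.

By the Lax--Milgram lemma, the shifted problem is uniquely solvable in
$H^1(\Omega)$, in $\V_h$ and in $\V_H$. Thus $\A_\eps$ is nonsingular, and for
$\ell\in\{H,h\}$ we can define the Galerkin projection
$G_\ell:H^1(\Omega)\to\V_\ell$ by
\begin{equation}\label{eq:G}
a_\eps(G_\ell w,v)=a_\eps(w,v)\quad\text{for all }v\in\V_\ell .
\end{equation}

About GMRES we need only its definition \cite{SS}. For the system
$\A\B_\eps\g=\f$, the residual $\br_n$ has the smallest norm, in the chosen
inner product, among the vectors $p(\A\B_\eps)\br_0$ with $p$ a polynomial of
degree at most $n$ and $p(0)=1$.

\section{Convergence of the two-level shifted Laplace preconditioner}
\label{sec:main}

\begin{theorem}[Garc\'{\i}a Ramos and Nabben]\label{thm:main}
Assume \eqref{eq:standing}. There is a constant $C>0$, depending only on
$\Omega$, $k_0$, $\beta$ and the shape regularity of $T_H$, with the following
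property. If $Hk^2<C$, then $\A_H$ is nonsingular and
\begin{equation}\label{eq:half}
\|\I-\A\B_\eps\|_{\M^{-1}}\le\tfrac12 .
\end{equation}
Consequently, for every right-hand side and initial guess, GMRES applied to
$\A\B_\eps\g=\f$ in the $\M^{-1}$ inner product satisfies
$\|\br_n\|_{\M^{-1}}\le2^{-n}\|\br_0\|_{\M^{-1}}$. The number of iterations
needed for a given relative tolerance is therefore bounded independently of
$k$, $\eps$, $h$ and $H$.
\end{theorem}

The statement in \cite{GN} names only the dependence of $C$ on $\Omega$. The
other three quantities are held fixed there as well; see
\cite[Theorem 2.2, Section 2.1 and Lemma 2.4]{GN}.

\medskip
\noindent\textbf{Outline of the proof.}
Lemma~\ref{lem:cea} is C\'ea's lemma for the projections $G_H$ and $G_h$.
Proposition~\ref{prop:key} shows that their errors on exact Helmholtz solutions
control $\I-\A\B_\eps$. The bound \eqref{eq:S} connects the two.

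\begin{lemma}[C\'ea's lemma]\label{lem:cea}
If $Hk\le1$, $w\in H^2(\Omega)$ and $\ell\in\{H,h\}$, then
\[
\eps\|w-G_\ell w\|_{1,k}\lesssim Hk^2|w|_2 .
\]
\end{lemma}

\begin{proof}
Let $e=w-G_\ell w$. Since $G_\ell w-\Pi w\in\V_\ell$, we obtain from
\eqref{eq:coer}, \eqref{eq:G} and \eqref{eq:interp} that
\[
\eps\|e\|_{1,k}^2\lesssim k^2|a_\eps(e,e)|=k^2|a_\eps(e,w-\Pi w)|
\lesssim Hk^2\|e\|_{1,k}\,|w|_2 .\qedhere
\]
\end{proof}

\begin{proposition}[Two projections of one function]\label{prop:key}
Suppose that, for some $0\le\delta<1$,
\begin{equation}\label{eq:delta}
\eps\|Sf-G_\ell Sf\|\le\delta\|f\|\qquad
\text{for all }f\in L^2(\Omega)\text{ and }\ell\in\{H,h\}.
\end{equation}
Then $\A_H$ is nonsingular and
$\|\I-\A\B_\eps\|_{\M^{-1}}\le 2\delta/(1-\delta)$.
\end{proposition}

\begin{proof}
Let $\g\in\C^{N_h}$ and $\bx\in\C^{N_H}$ satisfy $\A_H\bx=\Pm^*\g$. Let
$g\in\V_h$ and $u_H\in\V_H$ be the functions with coefficient vectors
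$\M^{-1}\g$ and $\bu_H=\Pm\bx$. Then $\|g\|=\|\g\|_{\M^{-1}}$, and
$a(u_H,v)=(g,v)$ for all $v\in\V_H$. Define $u\in H^1(\Omega)$ by
\begin{equation}\label{eq:u}
a_\eps(u,v)=(g-i\eps u_H,v)\quad\text{for all }v\in H^1(\Omega).
\end{equation}
The coarse equation can be written as $a_\eps(u_H,v)=(g-i\eps u_H,v)$ for all
$v\in\V_H$, so
\[
u_H=G_Hu .
\]
Adding $i\eps(u,v)$ to both sides of \eqref{eq:u} shows that $u=Sf$ with
$f=g+i\eps(u-G_Hu)$. By \eqref{eq:delta} we have $\|f\|\le\|g\|+\delta\|f\|$,
that is,
\begin{equation}\label{eq:f}
\|f\|\le\frac{\|\g\|_{\M^{-1}}}{1-\delta}.
\end{equation}
In particular, $\g=\mathbf{0}$ forces $f=0$, hence $u_H=G_HSf=0$ and
$\bx=\mathbf{0}$. So $\A_H$ is nonsingular, and the construction applies to
every $\g$, with $\bu_H=\Pm\A_H^{-1}\Pm^*\g$.

Now let $\bu_h=\B_\eps\g$. By \eqref{eq:B},
\begin{equation}\label{eq:fine}
\A_\eps\bu_h=\g-\A\bu_H+\A_\eps\bu_H=\g-i\eps\M\bu_H .
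\end{equation}
This is the Galerkin system for \eqref{eq:u} in $\V_h$, so $\bu_h$ is the
coefficient vector of $G_hu$. Adding $i\eps\M\bu_h$ to both sides of
\eqref{eq:fine} gives $\A\B_\eps\g-\g=i\eps\M(\bu_h-\bu_H)$. By
\eqref{eq:mass} and \eqref{eq:delta},
\[
\|\A\B_\eps\g-\g\|_{\M^{-1}}=\eps\|G_hu-G_Hu\|
\le\eps\|u-G_hu\|+\eps\|u-G_Hu\|\le2\delta\|f\| ,
\]
and \eqref{eq:f} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $Hk^2\le k_0$, then $Hk\le1$, and Lemma~\ref{lem:cea} and \eqref{eq:S} give
\[
\eps\|Sf-G_\ell Sf\|\le\frac{\eps}{k}\|Sf-G_\ell Sf\|_{1,k}
\lesssim Hk\,|Sf|_2\lesssim Hk^2\|f\| .
\]
So \eqref{eq:delta} holds with $\delta=1/5$ once $Hk^2$ is small enough, and
Proposition~\ref{prop:key} yields the nonsingularity of $\A_H$ and
\eqref{eq:half}. For the residual bound take $p(z)=(1-z)^n$.
\end{proof}

The bound \eqref{eq:half} also shows that $\A$ and $\B_\eps$ are nonsingular,
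and that the field of values of $\A\B_\eps$ in the $\M^{-1}$ inner product lies
in the disc $|z-1|\le1/2$. The Euclidean version \cite[Corollary 3.10]{GN}
follows with the same constant $C$.

\begin{corollary}\label{cor:euclid}
Whenever \eqref{eq:half} holds, GMRES in the Euclidean inner product satisfies
\[
\|\br_n\|_{\I}\le\kappa(\M)^{1/2}\,2^{-n}\|\br_0\|_{\I},
\]
where $\|\cdot\|_{\I}$ is the Euclidean norm and $\kappa(\M)$ is the spectral
condition number of $\M$. For a quasi-uniform family of fine meshes, the number
of iterations is thus bounded independently of $k$.
\end{corollary}

\begin{proof}
Take $p(z)=(1-z)^n$ and use
$\lambda_{\min}(\M)\|\g\|_{\M^{-1}}^2\le\|\g\|_{\I}^2
\le\lambda_{\max}(\M)\|\g\|_{\M^{-1}}^2$.
On quasi-uniform meshes all eigenvalues of $\M$ are comparable to $h^d$, so
$\kappa(\M)$ is bounded.
\end{proof}

\section{Extension to pollution-free coarse meshes}\label{sec:pollution}

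In this section $\eps>0$ is arbitrary, and the constants in $\lesssim$ do not
involve $\beta$. The projections $G_\ell$ exist for every $\eps>0$, and the
proof of Proposition~\ref{prop:key} uses no upper bound on $\eps$. Its
hypothesis \eqref{eq:delta} is an $L^2$ estimate, which so far we have deduced
from an energy estimate. A direct $L^2$ estimate gives more.

\begin{theorem}\label{thm:pollution}
Let $k\ge k_0$ and $\eps>0$. There is a constant $C'>0$, depending only on
$\Omega$, $k_0$ and the shape regularity of $T_H$, such that the conclusions of
Theorem~\ref{thm:main} hold whenever $(k^2+\eps)kH^2<C'$. In that case
\begin{equation}\label{eq:sharper}
\|\I-\A\B_\eps\|_{\M^{-1}}\lesssim(k^2+\eps)kH^2 .
\end{equation}
\end{theorem}

The proof uses the elliptic projection technique of Feng and Wu \cite{FW}, with
which Wu \cite{Wu} bounded the finite element error for small $k^3h^2$. Here we
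do use duality, in the form of the Aubin--Nitsche argument for a uniformly
coercive form.

\begin{lemma}\label{lem:L2}
If $Hk\le1$, $\eps>0$, $w\in H^2(\Omega)$ and $\ell\in\{H,h\}$, then
\[
\eps\|w-G_\ell w\|\lesssim(k^2+\eps)H^2|w|_2 .
\]
\end{lemma}

\begin{proof}
Let $b=a_{k^2}$ be the form with shift $k^2$, let $R$ be its Galerkin projection
onto $\V_\ell$, and put $\rho=w-Rw$. Lemma~\ref{lem:cea}, applied with shift
$k^2$ and $\beta=1$, gives $\|\rho\|_{1,k}\lesssim H|w|_2$.

Define $\psi\in H^1(\Omega)$ by $b(\psi,v)=(\overline\rho,v)$ for all
$v\in H^1(\Omega)$. By \eqref{eq:coer} we have
$\|\psi\|_{1,k}^2\le3\|\rho\|\,\|\psi\|$, so $k\|\psi\|_{1,k}\le3\|\rho\|$.
Moreover, $\psi$ is the weak solution of \eqref{eq:helm} with the fixed
wavenumber $k_0$ and the data
\[
f_1=\overline\rho+\big((1+i)k^2-k_0^2\big)\psi,\qquad
f_2=i(k-k_0)\psi|_\Gamma .
\]
Theorem~\ref{thm:reg} and the trace theorem therefore give
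$|\psi|_2\lesssim\|\rho\|+k\|\psi\|_{1,k}\lesssim\|\rho\|$. Since
$b(u,v)=b(\overline v,\overline u)$ and $b(\rho,\cdot)$ vanishes on $\V_H$,
\[
\|\rho\|^2=b(\psi,\overline\rho)=b(\rho,\overline\psi-\Pi\overline\psi)
\lesssim\|\rho\|_{1,k}\,H|\psi|_2\lesssim H^2|w|_2\,\|\rho\| .
\]
Thus $\|\rho\|\lesssim H^2|w|_2$.

Finally, let $\theta=G_\ell w-Rw\in\V_\ell$. By \eqref{eq:G} and
$b(\rho,\theta)=0$,
\[
\eps\|\theta\|^2\le|a_\eps(\theta,\theta)|=|a_\eps(\rho,\theta)|
=|k^2-\eps|\,|(\rho,\theta)| .
\]
Hence $\eps\|\theta\|\le(k^2+\eps)\|\rho\|$, and the claim follows from
$w-G_\ell w=\rho-\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pollution}]
If $C'\le k_0$, then $H^2k^2\le k_0/k\le1$. By Lemma~\ref{lem:L2} and
\eqref{eq:S}, condition \eqref{eq:delta} then holds with
$\delta=c\,(k^2+\eps)kH^2$, where $c$ depends only on $\Omega$, $k_0$ and the
shape regularity. Take $C'=\min\{k_0,1/(5c)\}$ and apply
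Proposition~\ref{prop:key}.
\end{proof}

For $\eps\sim k^2$ and $H\sim k^{-2}$, the right-hand side of
\eqref{eq:sharper} is $O(1/k)$. This is consistent with Experiment~1 of
\cite{GN}, in which the computed field of values for these parameters is almost
a single point.

\section{Conclusions}

The two stages of the preconditioner \eqref{eq:B} compute the coarse and the
fine Galerkin solution of one coercive problem. For linear elements on a convex
polyhedron, with $k\ge k_0$ and $0<\eps\lesssim k^2$, this reduces the theorem
of Garc\'{\i}a Ramos and Nabben to C\'ea's lemma and the $H^2$ bound for the
continuous problem. An $L^2$ estimate for the same projections relaxes the mesh
condition from small $Hk^2$ to small $Hk^{3/2}$. All results assume a constant
wavenumber and exact solves with $\A_\eps$ and $\A_H$. They do not cover the
inexact, multilevel and heterogeneous variants tested numerically in \cite{GN}.

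\begin{thebibliography}{99}
\small

\bibitem{Atk} K.~E. Atkinson, \emph{Iterative variants of the Nystr\"om method
for the numerical solution of integral equations}, Numer. Math., 22 (1973),
pp.~17--31.

\bibitem{Bra} H.~Brakhage, \emph{\"Uber die numerische Behandlung von
Integralgleichungen nach der Quadraturformelmethode}, Numer. Math., 2 (1960),
pp.~183--196.

\bibitem{BS} S.~C. Brenner and L.~R. Scott, \emph{The Mathematical Theory of
Finite Element Methods}, 3rd ed., Springer, New York, 2008.

\bibitem{CG} P.-H. Cocquet and M.~J. Gander, \emph{How large a shift is needed
in the shifted Helmholtz preconditioner for its effective inversion by
multigrid?}, SIAM J. Sci. Comput., 39 (2017), pp.~A438--A478.

\bibitem{CF} P.~Cummings and X.~Feng, \emph{Sharp regularity coefficient
estimates for complex-valued acoustic and elastic Helmholtz equations}, Math.
Models Methods Appl. Sci., 16 (2006), pp.~139--160.

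\bibitem{Dau} M.~Dauge, \emph{Elliptic Boundary Value Problems on Corner
Domains}, Lecture Notes in Math. 1341, Springer, Berlin, 1988.

\bibitem{EN} Y.~A. Erlangga and R.~Nabben, \emph{On a multilevel Krylov method
for the Helmholtz equation preconditioned by shifted Laplacian}, Electron.
Trans. Numer. Anal., 31 (2008), pp.~403--424.

\bibitem{EOV} Y.~A. Erlangga, C.~W. Oosterlee, and C.~Vuik, \emph{A novel
multigrid based preconditioner for heterogeneous Helmholtz problems}, SIAM J.
Sci. Comput., 27 (2006), pp.~1471--1492.

\bibitem{FW} X.~Feng and H.~Wu, \emph{Discontinuous Galerkin methods for the
Helmholtz equation with large wave number}, SIAM J. Numer. Anal., 47 (2009),
pp.~2872--2896.

\bibitem{GaS} J.~Galkowski and E.~A. Spence, \emph{Convergence theory for
two-level hybrid Schwarz preconditioners for high-frequency Helmholtz
problems}, arXiv:2501.11060, 2025.

\bibitem{GST} J.~Galkowski, E.~A. Spence, and P.-H. Tournier, \emph{Two-level
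hybrid Schwarz preconditioners with preasymptotic piecewise-polynomial coarse
spaces for the high-frequency Helmholtz equation}, arXiv:2610.11774, 2026.

\bibitem{GGS} M.~J. Gander, I.~G. Graham, and E.~A. Spence, \emph{Applying
GMRES to the Helmholtz equation with shifted Laplacian preconditioning: what is
the largest shift for which wavenumber-independent convergence is guaranteed?},
Numer. Math., 131 (2015), pp.~567--614.

\bibitem{GN} L.~Garc\'{\i}a Ramos and R.~Nabben, \emph{A two-level shifted
Laplace preconditioner for Helmholtz problems: Field-of-values analysis and
wavenumber-independent convergence}, arXiv:2006.08750, 2020.

\bibitem{GrS} I.~G. Graham and E.~A. Spence, \emph{Theory of two-level Schwarz
preconditioners with piecewise-polynomial coarse spaces for the high-frequency
Helmholtz equation}, arXiv:2501.15976, 2025.

\bibitem{Gri} P.~Grisvard, \emph{Elliptic Problems in Nonsmooth Domains},
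Pitman, Boston, 1985.

\bibitem{Han} A.~Hannukainen, \emph{Field of values analysis of preconditioners
for the Helmholtz equation in lossy media}, arXiv:1106.0424, 2011.

\bibitem{Het} U.~Hetmaniuk, \emph{Stability estimates for a class of Helmholtz
problems}, Commun. Math. Sci., 5 (2007), pp.~665--678.

\bibitem{Mel} J.~M. Melenk, \emph{On Generalized Finite Element Methods}, PhD
thesis, University of Maryland, 1995.

\bibitem{SS} Y.~Saad and M.~H. Schultz, \emph{GMRES: A generalized minimal
residual algorithm for solving nonsymmetric linear systems}, SIAM J. Sci.
Statist. Comput., 7 (1986), pp.~856--869.

\bibitem{Sch} A.~H. Schatz, \emph{An observation concerning Ritz--Galerkin
methods with indefinite bilinear forms}, Math. Comp., 28 (1974), pp.~959--962.

\bibitem{SLV} A.~H. Sheikh, D.~Lahaye, and C.~Vuik, \emph{On the convergence of
shifted Laplace preconditioner combined with multilevel deflation}, Numer.
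Linear Algebra Appl., 20 (2013), pp.~645--662.

\bibitem{Slo} I.~H. Sloan, \emph{Improvement by iteration for compact operator
equations}, Math. Comp., 30 (1976), pp.~758--764.

\bibitem{Wu} H.~Wu, \emph{Pre-asymptotic error analysis of CIP-FEM and FEM for
the Helmholtz equation with high wave number. Part I: linear version}, IMA J.
Numer. Anal., 34 (2014), pp.~1266--1288.

\bibitem{Xu92} J.~Xu, \emph{A new class of iterative methods for nonselfadjoint
or indefinite problems}, SIAM J. Numer. Anal., 29 (1992), pp.~303--319.

\bibitem{Xu96} J.~Xu, \emph{Two-grid discretization techniques for linear and
nonlinear PDEs}, SIAM J. Numer. Anal., 33 (1996), pp.~1759--1777.

\end{thebibliography}

\end{document}
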